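# Cell approximations for nonlinear filtering over long times

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study fixed-grid approximations of the optimal filter for chaotic systems with noise-free state equation. For a generic hyperbolic system and small measurement noise, they do not converge uniformly in time. After a time logarithmic in the number of cells, the error exceeds a constant independent of the mesh. The cause is a loss of entropy which refinement does not remove. For area-preserving Anosov maps of the 2-torus, we prove uniform convergence for almost all meshes above a critical noise level. For linear maps we identify the threshold exactly. For Arnold's cat map it is given by the Garsia entropy of the golden ratio.

**Key-words:** Nonlinear filtering, cell approximation, Ulam's method, long time asymptotics, Bernoulli convolution.

## 1 Introduction

Let a point of the torus $\mathbb T^m$ move deterministically and be measured with error:

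$$X_{k+1}=f(X_k),\qquad z_k=h(X_k)+\sigma v_k, \tag{1}$$

where the $v_k$ are independent standard Gaussian vectors of $\mathbb R^d$. The object to be computed is the optimal filter $\mu_k=P(X_k\in\cdot\mid z_1,\dots,z_k)$.

Campillo–Cérou–Le Gland–Rakotozafy [7] study this problem for a differential equation observed at discrete times. They show that a particle approximation can be non-consistent as $\sigma\to0$, and they repair it with a cell approximation. They single out the long time behaviour as the harder question. That question is our subject.

The cells of [7] move with the flow. A chaotic $f$ draws them into filaments, so a long computation must return to a grid. We therefore take a fixed grid of mesh $1/N$, a stochastic matrix for the prediction step, and the correction step of [7]. This covers Ulam's method and multilinear interpolation, with or without an artificial noise spread over a fixed number of cells.

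Grid filters have been analysed on bounded time intervals, see James–Le Gland [15], Kalogerias–Petropulu [16], Norton–Fox–Morrison [21] and Liu–Jiang [18]. Time-uniform approximations were obtained by Budhiraja–Kushner [6], Del Moral–Guionnet [9], Le Gland–Oudjane [17] and van Handel [14]. These results concern noisy signals and rest on the stability of the filter. For expanding or hyperbolic $f$ the filter is exponentially stable, see Bröcker–Del Magno [5] and Oljača–Kuna–Bröcker [22]. One therefore expects grid filters to converge uniformly in time for these systems. We show that this is false when the measurements are too good.

Section 2 describes the algorithm and introduces the rate $I(\sigma)$ at which the measurements bring information on the state.

Section 3 deals with non-consistency. We attach to the scheme a *numerical entropy* $\kappa$, and we prove two facts.

(i) If $I(\sigma)>\kappa$, the mean error over $n\ge C\log N$ steps is bounded below independently of $N$ (Theorem 3.2). Better accuracy up to time $n$ thus requires exponentially many cells.

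(ii) For an open and dense set of Anosov diffeomorphisms, in any dimension, $\kappa$ is strictly smaller than the entropy of the system. Hence (i) applies for all small $\sigma$ (Theorem 3.3).

Section 4 deals with consistency. For every area-preserving Anosov diffeomorphism of $\mathbb T^2$, Ulam's filter converges uniformly in time average, for almost all $N$, once $\sigma$ exceeds a finite critical level (Theorem 4.1).

Section 5 treats linear maps of $\mathbb T^2$, with an arbitrary scheme (Theorem 5.1).

(i) Convergence holds for almost all $N$ if and only if $I(\sigma)\le\kappa$.

(ii) Along an explicit sequence of meshes it fails at every noise level.

We do not identify the critical level for nonlinear maps, and we do not treat non-uniformly hyperbolic systems.

Several ideas are borrowed. The loss of entropy adapts the arguments of Erdős [11] and Garsia [12] on Bernoulli convolutions, see also Sidorov–Vershik [24]. An entropy of this kind governs the mixing time of affine random walks in Eberhard–Varjú [10]. Blank–Keller–Liverani [3] approximate the spectrum of Anosov maps after smoothing on a scale much larger than the mesh. Section 4 uses channel resolvability (Han–Verdú [13]), averaging over a parameter as in Marstrand [20], conditioning on a past state as in Birch [2], and the regularity of Gaussian mixtures as in Polyanskiy–Wu [23].

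## 2 Problem setting

**Hypothesis 2.1** *The map $f$ is a $C^2$ diffeomorphism and $h$ is Lipschitz. The initial state is independent of the noise and has an $f$-invariant law $\mu$. The system is identifiable: the sequence $(h(f^kx))_{k\ge1}$ determines $x$.*

This hypothesis is in force throughout. Constants $C,c$ may depend on the model and the scheme, but not on $N$ or on time. We write $H$ for Shannon entropy, $D$ for relative entropy, and $e(t)=e^{2\pi it}$.

### 2.1 Information rate

Let $g$ be the density of $\sigma v_k$, and put

$$\Xi_x(z_{a:b})=\prod_{k=a}^b g(z_k-h(f^kx)),\qquad p(z_{a:b})=\int\Xi_x(z_{a:b})\,\mu(dx).$$

Let $P_n$ be the law of $z_{1:n}$, and $I_n$ the mutual information of $X_0$ and $z_{1:n}$. This sequence is subadditive, and we set $I(\sigma)=\lim I_n/n=\inf I_n/n$.

**Lemma 2.2** *(i) The functions $\bar F(x)=E[F(z_{1:\ell})\mid X_0=x]$, with $\ell\ge1$ and $F$ bounded, are dense in $C(\mathbb T^m)$.*

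*(ii) $I(\sigma)\to0$ as $\sigma\to\infty$, and $\liminf_{\sigma\to0}I(\sigma)$ is at least the entropy of $(f,\mu)$.*

**Proof** If $F=e(\sum r_k\cdot z_k)$, then $\bar F$ is a nonzero multiple of $e(\sum r_k\cdot h\circ f^k)$. So (i) follows from identifiability and the Stone–Weierstrass theorem.

Next, $I(\sigma)\le I_1\le 2\|h\|_\infty^2/\sigma^2$. Take a finite partition with $\mu$-null boundaries. For $\ell$ large and $\sigma$ small, the atom containing $X_k$ can be guessed from $z_{k+1:k+\ell}$ with small probability of error. By Fano's inequality, $\liminf_{\sigma\to0} I(\sigma)$ is at least the entropy of $f$ relative to this partition. Let its diameter tend to $0$. □

### 2.2 Choice of the approximation

The cells are $B^i=(i+[0,1)^m)/N$, for $i\in(\mathbb Z/N\mathbb Z)^m$. A *scheme* is a pair $U,V$ of independent bounded random vectors of $\mathbb R^m$, at least one of which has a density. With independent copies $U_k,V_k$, it defines the Markov chain

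$$i_{k+1}=\Big\lfloor N f\Big(\frac{i_k+U_k}{N}\Big)+V_k\Big\rfloor \bmod N,\qquad P(i_0=i)=\mu(B^i).$$

Let $\Pi_N$ be its transition matrix. The points $Y_k=i_k/N$ satisfy

$$|Y_{k+1}-f(Y_k)|\le C/N. \tag{2}$$

In *Ulam's scheme*, $U$ is uniform on $[0,1)^m$ and $V=0$. Then $\Pi_N(i,j)$ is the fraction of $B^i$ sent into $B^j$. Exchanging the laws of $U$ and $V$ gives multilinear interpolation.

**Algorithm** Start from the weights $a_0^i=\mu(B^i)$.

*Prediction step:* $a_{k+1}^{j,-}=\sum_i a_k^i\,\Pi_N(i,j)$.

*Correction step:* $a_{k+1}^j$ is proportional to $R^j(z_{k+1})\,a_{k+1}^{j,-}$, with total mass one.

Here $R^j(z)$ is any measurable choice between the infimum and the supremum of $g(z-h(x))$ over $B^j$. The supremum is the generalized likelihood of [7]. Let $\mu_k^N$ be the histogram with weights $a_k^i$.

**Definition 2.3 (Consistency)** *With $d_W$ the Wasserstein distance of order one, let*

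$$\mathcal E_N(n)=\frac1n\sum_{k=0}^{n-1}E\,d_W(\mu_k,\mu_k^N).$$

*The approximation is consistent along an infinite set of integers if $\sup_n\mathcal E_N(n)\to0$ as $N\to\infty$ in this set. It is consistent for almost all $N$ if this holds for some set of density one.*

### 2.3 Error and relative entropy

Let $Q$ be the law of the chain together with the observations $z_k=h(Y_k)+\sigma v_k$. Let $Q_n$ be the corresponding law of $z_{1:n}$, with density $q$. Put $\delta_N(n)=D(P_n\|Q_n)/n$.

**Proposition 2.4** *(i) $\delta_N(n)\le C(\mathcal E_N(n)+1/N)$.*

*(ii) Consistency along a set is equivalent to $\sup_n\delta_N(n)\to0$ along that set.*

*(iii) Consistency along a set at one noise level implies it at every larger level.*

**Proof** Let $\tilde q(z_{1:n})=E\prod_{k=1}^nR^{i_k}(z_k)$, the expectation being over the chain. This is the total mass of the unnormalized algorithm. Since $\log R^i(z)=\log g(z-h(i/N))+O((1+|z|)/N)$, we have

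$$\tilde D_n:=E\log\frac{p(z_{1:n})}{\tilde q(z_{1:n})}=n\,\delta_N(n)+O(n/N).$$

Fix $\ell$. For a law $\nu$ on $\mathbb T^m$, let $\Xi_\nu=\int\Xi_x\,\nu(dx)$, a density on $\ell$ observations. Given $z_{1:k}$, the next $\ell$ observations have density $\Xi_{\mu_k}$. By (2), the ratio $\tilde q(z_{1:k+\ell})/\tilde q(z_{1:k})$ agrees with $\Xi_{\mu_k^N}$ up to a factor $\exp O(\sum_{j=1}^\ell(1+|z_{k+j}|)/N)$. Hence

$$E\,D(\Xi_{\mu_k}\|\Xi_{\mu_k^N})=\tilde D_{k+\ell}-\tilde D_k+O(1/N). \tag{3}$$

For $\ell=1$, convexity bounds the left side by $C\,E\,d_W(\mu_k,\mu_k^N)$. Summation gives (i).

Suppose that $\sup_n\delta_N(n)\to0$. The average of (3) over $k<n$ then tends to $0$ uniformly in $n$. By Pinsker's inequality, so does the average of $E|\langle\mu_k-\mu_k^N,\bar F\rangle|$. Lemma 2.2(i) and the Arzelà–Ascoli theorem give (ii).

Increasing $\sigma$ convolves $P_n$ and $Q_n$ with the same Gaussian law. This decreases $\delta_N(n)$ and proves (iii). □

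## 3 Non-consistency

**Definition 3.1 (Numerical entropy)** *Put*

$$H_L(x)=\limsup_{N\to\infty,\ i/N\to x}H\big(\Pi_N^L(i,\cdot)\big),\qquad \kappa=\inf_{L\ge1}\frac1L\int H_L\,d\mu .$$

This number depends on neither $h$ nor $\sigma$.

### 3.1 Error estimate

**Theorem 3.2** *If $I(\sigma)>\kappa$, there are $c,C>0$ such that $\mathcal E_N(n)\ge c$ for all $N\ge C$ and all $n\ge C\log N$.*

We first introduce a change of measure. Let $\bar Q=P_n(dz)\,Q(di_{0:n}\mid z)$, with expectation $\bar E$, and write $\delta=\delta_N(n)$. Then $D(\bar Q\|Q)=n\delta$, and (2) holds $\bar Q$-almost surely. For $\delta\le1$, the Donsker–Varadhan inequality gives

$$\log E_Q\,e^{sG}\le Cns^2\ \text{ for }|s|\le 1/C\quad\Longrightarrow\quad|\bar EG|\le C'n\sqrt\delta. \tag{4}$$

This applies to centered chi-square variables with $O(n)$ degrees of freedom. It also applies to centered functions of $O(n)$ independent variables with bounded differences, and the independence and centering may be conditional on the chain.

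**Proof of Theorem 3.2** By Proposition 2.4(i), it is enough to bound $\delta$ from below. We may assume $\delta\le1$.

Fix $\varepsilon>0$. The law $\Pi_N^L(i,\cdot)$ charges a number of cells bounded in terms of $L$, so $H_L$ is bounded. It is also upper semicontinuous. We can therefore choose $L$ and a continuous $\psi>H_L$ with $\int\psi\,d\mu\le L(\kappa+\varepsilon)$. By compactness, $H(\Pi_N^L(i,\cdot))\le\psi(i/N)$ for all $i$ when $N$ is large. Constants may now depend on $\varepsilon$.

Choose $F$ with $\|\bar F-\psi\|_\infty\le\varepsilon$. Under $Q$, given the chain, $F(z_{k+1:k+\ell})$ has mean $\bar F(Y_k)+O(1/N)$. Under $\bar Q$ it has mean $\int\bar F\,d\mu$. So (4) gives

$$\sum_{k<n}\bar E\,\psi(Y_k)\le n\Big(\int\psi\,d\mu+2\varepsilon+C\sqrt\delta+\frac CN\Big)+C. \tag{5}$$

Choose a residue class modulo $L$ which carries at most a fraction $1/L$ of this sum. Let $S$ consist of $i_0$ and the $i_k$, $k\le n$, with $k$ in that class.

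Compare the $\bar Q$-law of $i_{k+L}$, given the earlier entries of $S$, with $\Pi_N^L(i_k,\cdot)$. The expected relative entropies add up to at most $n\delta$. The two laws live on a set of bounded size, so their entropies differ by at most $\varepsilon$ plus $C$ times their relative entropy. With (5), this yields

$$H_{\bar Q}(S)\le 2m\log N+C+n\big(\kappa+4\varepsilon+C\sqrt\delta+C/N\big).$$

By (2), $S$ determines every $Y_k$ within $C/N$. By (4),

$$\bar E\sum_{k=1}^n|z_k-h(Y_k)|^2\le n\sigma^2(d+C\sqrt\delta).$$

Gaussian laws maximize entropy for a given variance. So the differential entropy of $z_{1:n}$ given $S$ exceeds that of $\sigma v_{1:n}$ by at most $Cn(\sqrt\delta+1/N)$. Without conditioning, the excess is $I_n\ge nI(\sigma)$. Conditioning on $S$ removes at most $H_{\bar Q}(S)$. Therefore

$$I(\sigma)\le\kappa+4\varepsilon+C\Big(\sqrt\delta+\frac1N+\frac{\log N}{n}\Big).$$

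Take $\varepsilon=(I(\sigma)-\kappa)/8$. □

### 3.2 Loss of entropy

A *saddle matrix* is an invertible matrix with eigenvalues on both sides of the unit circle and none on it. For such a matrix, or on a hyperbolic set, $\pi^u$ and $\pi^s$ are the projections of the splitting $E^u\oplus E^s$. Let $J_k(x)$ be the Jacobian of $f^k$ along $E^u(x)$.

The SRB measure $\mu$ of a transitive hyperbolic attractor $\Lambda$ has support $\Lambda$ and entropy $\lambda=\int\log J_1\,d\mu$, see Bowen [4].

**Theorem 3.3** *For each scheme there is an open set $\mathcal A$ of saddle matrices with the following properties.*

*(i) It has full measure among saddle matrices, and also among those of determinant $\pm1$.*

*(ii) Let $\mu$ be the SRB measure of a transitive hyperbolic attractor containing a fixed point $x_*$ with $Df(x_*)\in\mathcal A$. Then $\kappa<\lambda$, and the conclusion of Theorem 3.2 holds for all sufficiently small $\sigma$.*

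An Anosov diffeomorphism of $\mathbb T^m$ is transitive and has a fixed point, see Manning [19]. A local perturbation moves the derivative at this point freely. So (ii) applies to a $C^1$-open and $C^r$-dense set of Anosov diffeomorphisms, for any $r\ge2$. The same holds among those which preserve volume.

**The linearized scheme.** For $\omega\in\mathbb T^m$, put $[y]_\omega=\lfloor y+\omega\rfloor-\omega$. Given a point $x$ and offsets $\omega=(\omega_k)_{k\ge0}$, let $A_k=Df(f^kx)$ and

$$c_0=[0]_{\omega_0},\qquad c_{k+1}=[A_k(c_k+U_k)+V_k]_{\omega_{k+1}}. \tag{6}$$

The *cell of* $c_k$ is $c_k+[0,1)^m$. We use two properties.

**(L)** Let $i_0=\lfloor Nx\rfloor$ and $\omega_k=Nf^k(x)$. For fixed $L$, with probability tending to one uniformly in $x$, we have $Y_k=f^k(x)+c_k/N$ for all $k\le L$.

Indeed, by Taylor's formula $N(Y_k-f^kx)$ obeys (6) with an error $O(1/N)$ inside the bracket, and $A_kU_k+V_k$ has a density.

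**(R)** Given $c_k$, let $y$ belong to its cell. Then $(c_{k+l}-Df^l(f^kx)y)_{l\ge0}$ is the chain (6) for the point $f^kx$ and the offsets $\omega_{k+l}+Df^l(f^kx)y$.

This is immediate from the definition. The choice $y=c_k$ makes the first offset zero.

Define

$$\rho_L(x,\omega)=\sum_cP(c_L=c)^{1/2},\qquad\bar\rho_L(x)=\sup_\omega\rho_L(x,\omega).$$

For $\omega_0=0$, $\rho_L$ is continuous in the matrices and the other offsets. By (R), $\bar\rho_L$ is therefore a continuous function of $A_0,\dots,A_{L-1}$. From (R), (L) and Jensen's inequality,

$$\bar\rho_{K+L}(x)\le\bar\rho_K(x)\,\bar\rho_L(f^Kx),\qquad H_L(x)\le2\log\bar\rho_L(x). \tag{7}$$

Now let $x$ be in a hyperbolic set. The increments $\eta_0=c_0$ and $\eta_{k+1}=c_{k+1}-A_kc_k$ are bounded. Hence

$$W=\sum_{k\ge0}Df^k(x)^{-1}\pi^u\eta_k\in E^u(x)\quad\text{satisfies}\quad|W|\le C,\quad|c_k-Df^k(x)W|\le C. \tag{8}$$

For a suitable $C_0$, the cell of $c_L$ thus lies in

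$$\Delta_L=\{y:\ |Df^L(x)^{-1}\pi^uy|\le C_0,\ |\pi^sy|\le C_0\}.$$

This set has volume at most $CJ_L(x)$. By the Cauchy–Schwarz inequality, for some $C_1\ge1$,

$$\bar\rho_L(x)\le C_1J_L(x)^{1/2}. \tag{9}$$

In the next two lemmas, all the $A_k$ equal one saddle matrix $A$, with unstable Jacobian $J$. We define $\mathcal A$ as the open set of those $A$ for which $\bar\rho_L<J^{L/2}$ for some $L$.

**Lemma 3.4** *Let the offsets be deterministic, or random and independent of the $U_k,V_k$. Suppose that $\eta_1,\eta_2,\dots$ are i.i.d., and put $\hat\eta(r)=E\,e(r\cdot\eta_1)$. For $q\in\mathbb Z^m$, let*

$$a(q)=\prod_{l\ge1}\hat\eta\big((A^{-l}\pi^u)^*q\big)\prod_{l\ge0}\hat\eta\big(-(A^l\pi^s)^*q\big),\qquad\chi_L(w)=\frac1L\sum_{k<L}e\big(q\cdot(A^kw+\omega_k)\big).$$

*If $a(q)\ne0$ and $\int_{w\in E^u,\,|w|\le C_0}E|\chi_L(w)|^2dw\to0$, then $E\rho_L(\omega)=o(J^{L/2})$.*

**Proof** Since $c_k+\omega_k\in\mathbb Z^m$, we have modulo $\mathbb Z^m$

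$$A^kW+\omega_k=A^kW-c_k=\sum_{j>k}A^{k-j}\pi^u\eta_j-\sum_{j\le k}A^{k-j}\pi^s\eta_j .$$

Up to an error exponentially small in $k$, this is a stationary function of an i.i.d. sequence. By the ergodic theorem, $\chi_L(W)\to a(q)$.

Let $\Delta'$ be the set of $y\in\Delta_L$ with $|\chi_L(A^{-L}\pi^uy)|\ge|a(q)|/2$. By assumption, its expected volume is $o(J^L)$. For $y$ in the cell of $c_L$, (8) gives $\chi_L(A^{-L}\pi^uy)=\chi_L(W)+O(1/L)$. So this cell lies in $\Delta'$ with probability tending to one. Finally, by the Cauchy–Schwarz inequality,

$$\rho_L(\omega)\le\operatorname{vol}(\Delta')^{1/2}+\big(\operatorname{vol}(\Delta_L)\,P(\text{cell of }c_L\not\subset\Delta'\mid\omega)\big)^{1/2}.\qquad□$$

**Lemma 3.5** *The set $\mathcal A$ has property (i) of Theorem 3.3.*

**Proof** Fix $q\ne0$, and take independent uniform offsets. The rounding remainders $r_k\in[0,1)^m$ in (6) are then uniform, independent, and independent of the $U_k,V_k$. So the increments $\eta_{k+1}=AU_k+V_k-r_{k+1}$ are i.i.d. Also $E|\chi_L(w)|^2=1/L$. Consider the conditions:

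(a) $a(q)\ne0$;

(b) no nonzero finite sequence $(q_l)$ in $\mathbb Z^m$ satisfies $\sum_lq_l\cdot A^ly=0$ for all $y\in E^u$.

*These conditions imply $A\in\mathcal A$.* By (R) and the Cauchy–Schwarz inequality, for all offsets $\omega$,

$$\rho_{K+L}(\omega)^2\le\int_{\Delta_K}\rho_L\big((\omega_{K+l}+A^ly)_{0\le l\le L}\big)^2dy .$$

Let $y$ be uniform on $\Delta_K$. By (b) and the Riemann–Lebesgue lemma, $(A^ly)_{l\le L}$ equidistributes in $\mathbb T^{m(L+1)}$ as $K\to\infty$. The function $\rho_L$ is bounded, and continuous except where a coordinate of $\omega_0$ vanishes. Its averages therefore converge uniformly over translations, and

$$\limsup_{K\to\infty}J^{-K-L}\bar\rho_{K+L}^{\,2}\le CJ^{-L}E\rho_L^2\le C'J^{-L/2}E\rho_L .$$

By (a) and Lemma 3.4, the right side is less than one for large $L$.

*These conditions hold almost everywhere.* The product $a(q)$ converges absolutely. Each condition therefore asks that countably many real analytic functions of $A$ do not vanish. It suffices to show that none vanishes on an open set, using perturbations which preserve the determinant.

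For (b), conjugate $A$ slightly so that some $q_l$ is not orthogonal to $E^u$. Then multiply $A$ by $t$ on $E^u$, and by a compensating factor on $E^s$. The linear form in (b) becomes a nonzero polynomial in $t$.

For (a), each function is the characteristic function of $U$, $V$ or $r_1$, evaluated at $M^*q$. Here $M$ is $\pm A^l\pi^u$ or $\pm A^l\pi^s$ with $l\in\mathbb Z$, so it is not scalar. After a small conjugation, $q$ is not an eigenvector of $M^*$. Further conjugations, by matrices whose transposes fix $q$, move $M^*q$ over an open set. A nonzero entire function does not vanish on such a set. □

**Proof of Theorem 3.3** It remains to prove (ii). By (7) and the definition of $\mathcal A$, for some $L$ we have $\bar\rho_L<J_L^{1/2}/(2C_1)$ at $x_*$. The same holds on a neighbourhood $O$ of $x_*$ in $\Lambda$.

Suppose that the orbit of $x\in\Lambda$ visits $O$ a total of $v$ times before time $n$. It then contains at least $v/L-1$ disjoint stretches of length $L$ starting in $O$. Applying (9) to the gaps between them, we get

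$$\bar\rho_n(x)\le 2C_1\,2^{-v/L}J_n(x)^{1/2}.$$

By (7), $\kappa\le\lambda-2\mu(O)\log2/L<\lambda$. Lemma 2.2(ii) then gives $I(\sigma)>\kappa$ for small $\sigma$. □

## 4 Consistency

In this section $f$ is an area-preserving Anosov diffeomorphism of $\mathbb T^2$, and $\mu$ is Lebesgue measure.

**Theorem 4.1** *For Ulam's scheme there is $\sigma_c<\infty$ such that the approximation is consistent for almost all $N$ if $\sigma>\sigma_c$, and is not if $\sigma<\sigma_c$. For $f$ in a $C^1$-open and $C^r$-dense set, $\sigma_c>0$.*

### 4.1 A sufficient condition

We identify $E^u(x)$ with $\mathbb R$ by a unit vector field. We suppose that $f$ preserves its orientation; otherwise only signs change below.

Let $G(x)$ be the closed subgroup of $(\mathbb T^2)^{\mathbb N}$ generated by $(f^kx)_{k\ge0}$. Let $\mathcal N$ be the family of laws of $W$ in (8), for $x\in\mathbb T^2$ and $\omega\in G(x)$ with $\omega_0=0$.

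We say that $\mathcal N$ has *dimension at least* $\alpha$ if, for each $\varepsilon>0$, there is $C_\varepsilon$ such that every $\nu\in\mathcal N$ gives mass at least $1-\varepsilon$ to

$$\{w:\ \nu([w-r,w+r])\le C_\varepsilon r^{\alpha-\varepsilon}\text{ for all }0<r\le1\}. \tag{10}$$

**Proposition 4.2** *Suppose that the matrices $\Pi_N$ are doubly stochastic, that $\mathcal N$ has dimension at least $\alpha$, and that $I(\sigma)\le\alpha\lambda$. Then the approximation is consistent for almost all $N$.*

The randomness of the scheme becomes visible after a time of order $\log N$, as a copy of $W$ on an unstable leaf. Varying $N$ translates and dilates this copy. We show that, for most translations and dilations, the noisy observations lose only a negligible amount of entropy.

We use the affine parametrizations $\Phi_x$ of the unstable leaves, defined by

$$\Phi_x^{-1}(y)=\int_x^y\prod_{k\ge1}\frac{J_1(f^{-k}x)}{J_1(f^{-k}u)}\,du .$$

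They depend continuously on $x$ and satisfy $f^k\Phi_x(s)=\Phi_{f^kx}(J_k(x)s)$. Two parametrizations of one leaf differ by an affine map. We also need the usual distortion estimate.

**(D)** Suppose that $J_T(x)\le CN$, that $|x_0-x|\le C/N$, and that $|x_{l+1}-f(x_l)|\le C/N$ for $l<T$. Then $|x_l-f^lx|\le C'J_l(x)/N$ for $l\le T$, and $J_T(x_0)\asymp J_T(x)$.

Indeed, the linear terms sum to $O(J_l/N)$ and the quadratic ones to $O(J_l^2/N^2)$. Induction works while $J_l/N$ is small, and boundedly many steps remain. The last assertion follows from the Hölder continuity of $J_1$.

Extend the stationary processes to negative times. Put $\zeta_j=\sum_{k\in\mathbb Z}\gamma^{|k-j|}(1+|z_k|)$, where $\gamma<1$ is a hyperbolicity rate. These variables have bounded moments under $P$ and under $Q$.

**Lemma 4.3** *Fix $R\ge1$ and let $0\le j\le t$. The mean of $\Xi_{x'}(z_{1:t})$ over $x'=\Phi_x(s/J_j(x))$, $|s|\le R$, is $e^{O(\zeta_j)}\,\Xi_x(z_{1:j})\,p(z_{j+1:t})$. Moreover*

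$$p(z_{1:t})=e^{O(\zeta_j)}p(z_{1:j})\,p(z_{j+1:t}). \tag{11}$$

**Proof** Moving $x'$ a bounded distance along its stable leaf multiplies $\Xi_{x'}$ by $e^{O(\zeta_0)}$. Stable leaves of a fixed sufficient length through $\Phi_x([-R,R])$ cover the torus with bounded multiplicity. Their holonomies have Jacobians bounded above and below. This proves the case $j=0$.

In general, the product of the first $j$ factors varies by $e^{O(\zeta_j)}$ on the segment, and $f^j$ maps the segment to one of the previous kind. To get (11), integrate over $x$. Averaging over these segments changes Lebesgue measure by a bounded factor, by absolute continuity and bounded distortion. □

For $\nu\in\mathcal N$, let $\Gamma_t(\nu,y,\theta,b)$ be the relative entropy of the density $\int\Xi_{\Phi_y(b+\theta w)}(z_{1:t})\,\nu(dw)$ with respect to $P_t$. It is continuous in all its arguments.

**Lemma 4.4** *Under the assumptions of Proposition 4.2, for each $R>1$,*

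$$\int_{1/R}^R\int_{-R}^R\Gamma_t(\nu,y,\theta,b)\,db\,d\theta=o(t),$$

*uniformly in $\nu\in\mathcal N$ and $y\in\mathbb T^2$.*

**Proof** Write $\Gamma_t$ as the mean of a log-likelihood ratio, the observations being generated by $X=\Phi_y(b+\theta w)$ with $w\sim\nu$. Replace $\log$ by $\log(1+\cdot)$, which is larger, nonnegative and concave. Use $s=b+\theta w$ as a variable in place of $b$, and enlarge its range to a fixed interval.

Given $s$ and $w$, the law of the observations does not depend on $\theta$. By Jensen's inequality, we may average over $\theta$ inside the logarithm.

The point attached to another value $w'$ is $\Phi_X(u\theta(w'-w))$, where $u\asymp1$ depends only on $y$ and $s$. Let $j\le t$ be the largest index with $|w'-w|J_j(X)\le C$, where $C$ bounds the diameter of the support of $\nu$.

- If $j<t$, the variable $u\theta(w'-w)J_j(X)$ is bounded and has a bounded density. Lemma 4.3 applies.
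- If $j=t$, the likelihood is at most $e^{C\zeta_t}\Xi_X$.

Put $\iota_j=\log(\Xi_X(z_{1:j})/p(z_{1:j}))$. Using (11), our integral is at most a constant times the mean of

$$\log\Big(1+\sum_{j=0}^te^{C\zeta_j+\iota_j}\,\nu\big([w-C/J_j(X),\,w+C/J_j(X)]\big)\Big). \tag{12}$$

Here $X$ is spread over an unstable segment, independently of $w$. Moving $X$ a bounded distance along its stable leaf, with the noise fixed, changes $\iota_j$ by $O(\zeta_0)$ and $J_j$ by a bounded factor. Up to constants, we may therefore take $X\sim\mu$.

By (11), $\iota_j+C\zeta_j$ is subadditive for large $C$. Kingman's and Birkhoff's theorems give, almost surely,

$$\iota_j/j\to I(\sigma),\qquad(\log J_j)/j\to\lambda,\qquad\zeta_j/j\to0 .$$

Since $I(\sigma)\le\alpha\lambda$, expression (12) is at most $\varepsilon\lambda t+o(t)$, uniformly for $w$ in the set (10). For every $w$ it is at most $C\sum_{j=0}^t\zeta_j$, which is $O(t)$ in $L^2$. Its mean is therefore at most $C\varepsilon t+o(t)$. □

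**Lemma 4.5** *$D(P_n\|Q_n)\le C\big(n\,D(Q_n\|P_n)\big)^{1/2}$.*

**Proof** Let $F=\log(q/p)$. Its gradient in $z_k$ is a difference of two conditional means of $h$, divided by $\sigma^2$. So it is bounded.

Chazottes–Gouëzel [8] prove the following. If a function of $n$ points is 1-Lipschitz in each point, its centered value $G$ along the orbit satisfies $\log Ee^{sG}\le Cns^2$ for all real $s$. Combined with Gaussian concentration in the noise, this gives $\log E_Pe^{s(F-E_PF)}\le Cns^2$.

By the Donsker–Varadhan inequality, $E_QF-E_PF\le C(nD(Q_n\|P_n))^{1/2}$. The left side equals $D(Q_n\|P_n)+D(P_n\|Q_n)$. □

**Proof of Proposition 4.2** The chain is stationary, with uniform marginals. Put

$$K_t(N)=E_Q\,D\big(Q(z_{1:t}\in\cdot\mid z_k,\ k\le0)\,\big\|\,P_t\big).$$

*Step 1: reduction to one block.* Cut time into blocks of length $t$. By (11) and convexity, $D(Q_n\|P_n)\le\lceil n/t\rceil(K_t(N)+C)$. Hence

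$$\sup_n\frac{D(Q_n\|P_n)}n\le\frac{2(K_t(N)+C)}t+D(Q_t\|P_t). \tag{13}$$

For fixed $t$, the last term tends to $0$ as $N\to\infty$, by (2).

*Step 2: conditioning on a past state.* Start at a negative time so remote that $J_{-k}>N$ everywhere. Let $\tau\le0$ be the first later time $k$ with $J_{-k}(Y_k)\le N$. This is a stopping time. By (D), $J_{-\tau}\asymp N$ on the cell $B^{i_\tau}$.

Conditioning also on $\tau$ and on the chain up to $\tau$ can only increase $K_t(N)$. Given these, the observations before $\tau$ are irrelevant. The information which $z_{\tau+1:0}$ carries on the chain is at most

$$\frac1{2\sigma^2}E\sum_{l=1}^{-\tau}|h(Y_{\tau+l})-h(f^lY_\tau)|^2\le C,$$

again by (D). Let $\Gamma_t^N(x,T)$ be the relative entropy, with respect to $P_t$, of the law of $z_{T+1:T+t}$ when $i_0=\lfloor Nx\rfloor$. It is at most $Ct$. Since $Q(\tau=-T,\,i_\tau=i)\le N^{-2}$,

$$K_t(N)\le C+\int\sum_{T:\,J_T(x)\asymp N}\Gamma_t^N(x,T)\,dx . \tag{14}$$

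The sum has boundedly many terms.

*Step 3: linearization.* Put $y=f^Tx$, $\theta=J_T(x)/N$ and $\omega_k=Nf^k(x)$. Fix $L$. By (L) and (8), with probability tending to one, $Y_L$ is within $C/N$ of $f^L\Phi_x(W/N)$. Here $C$ does not depend on $L$. By (D), $Y_T$ is then within $C/J_L(x)$ of $\Phi_y(\theta W)$.

By (R), $W=\pi^uc_0+W'$, where $W'$ corresponds to the offsets $\omega'_k=\omega_k+Df^k(x)c_0$. Let $\nu_{x,\omega'}$ be the law of $W'$. Since $L$ is arbitrary, for fixed $t$ and $N\to\infty$,

$$\Gamma_t^N(x,T)=\Gamma_t(\nu_{x,\omega'},\,y,\,\theta,\,\theta\pi^uc_0)+o(1). \tag{15}$$

*Step 4: averaging over the mesh.* A character trivial on $G(x)$ is an integer relation $\sum q_k\cdot f^k(x)=0\bmod1$. The derivative of a $C^1$ function vanishes almost everywhere on each level set. So, for almost every $x$, the group $G(x)$ contains $(Df^k(x)u)_k$ for every $u\in\mathbb R^2$.

Fix such an $x$. Under Haar measure on $G(x)$, the vector $c_0$ is uniform on a unit square and independent of $\omega'$. Moreover $\omega'\in G(x)$ and $\omega'_0=0$, so $\nu_{x,\omega'}\in\mathcal N$.

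Let $N$ be uniform among the integers of $[M,2M]$. By Weyl's theorem, as $M\to\infty$ the law of $(\omega,N/M)$ converges to the product of Haar measure and the uniform law on $[1,2]$. The leading term of (15) is almost everywhere continuous in $(\omega,N/M)$. It is equicontinuous in the parameters $y$ and $J_T(x)/M\asymp1$, so its averages converge uniformly in them.

In the limit, given $\omega'$, the pair $(\theta,\theta\pi^uc_0)$ has a bounded density on a fixed box. Lemma 4.4, inequality (14) and Fatou's lemma now give

$$\limsup_{M\to\infty}\frac1M\sum_{N=M}^{2M}K_t(N)=o(t).$$

Let $t\to\infty$ in (13) and apply Lemma 4.5. The averages of $\sup_n\delta_N(n)$ over $[M,2M]$ tend to $0$. This quantity therefore tends to $0$ along a set of density one, and Proposition 2.4(ii) concludes. □

### 4.2 Critical noise level

**Proof of Theorem 4.1** Ulam's matrix is doubly stochastic because $f$ preserves area. We show that $\mathcal N$ has positive dimension.

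Let $W_k=Df^k(x)^{-1}\pi^uc_k$, so that $|W-W_k|\le C/J_k(x)$. Choose $c>0$ so that at most half of a unit cell projects under $\pi^u$ into any interval of length $2c$. Then fix $L$ large.

Move the points $u$ of the initial cell by the matrices $A_k$, without rounding. Up to time $L$ they follow boundedly many itineraries of cells. An itinerary followed by a set of area $s$ has probability at least $s^L$ for the chain (6), since each transition probability is an area of overlap. Along that itinerary, $|W_L-\pi^uu|\le c/2$. Hence $W_L$ avoids any given interval of length $c$ with probability at least $c'>0$, uniformly in $x$ and $\omega$.

Suppose that $|W-w|\le r$, and let $k$ satisfy $rJ_k(x)\le c/4$. Then $J_k(x)(W_{k+L}-W_k)$ lies in an interval of length $c$ determined by the chain up to time $k$. By (R), this has conditional probability at most $1-c'$. Using the multiples $k$ of $L$, we get $P(|W-w|\le r)\le Cr^\alpha$ for some $\alpha>0$.

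By Lemma 2.2(ii), Proposition 4.2 applies for large $\sigma$. Proposition 2.4(iii) gives the threshold $\sigma_c$, and Theorem 3.3 gives the last assertion. □

## 5 Linear systems

Let $f=A\in SL_2(\mathbb Z)$ have trace greater than $2$ and leading eigenvalue $\beta$. Let $\mu$ be Lebesgue measure, so that $\lambda=\log\beta$. The chain is

$$i_{k+1}=Ai_k+\eta_{k+1}\bmod N,$$

where the $\eta_k$ are independent copies of $\lfloor AU+V\rfloor$. Every finitely supported law on $\mathbb Z^2$ arises in this way. The offsets may be taken to be zero, and $c_L=\sum_{k=1}^LA^{L-k}\eta_k$.

### 5.1 Exact threshold

**Theorem 5.1** *For every scheme:*

*(i) $\kappa=\lim H(c_L)/L<\log\beta$.*

*(ii) If $I(\sigma)\le\kappa$, the approximation is consistent for almost all $N$. If $I(\sigma)>\kappa$, which holds for all small $\sigma$, it is consistent along no infinite set.*

*(iii) For every $\sigma>0$, it is not consistent along the meshes $N=\operatorname{tr}A^T$, $T\ge1$.*

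**Proof** (i) For large $N$, reduction modulo $N$ is injective on the values of $c_L$. So $H_L=H(c_L)$, and this sequence is subadditive.

Let $e_u,e_s$ be eigenvectors of $A$. The product in Lemma 3.4 has the form $a(q)=F_u(q\cdot e_u)F_s(q\cdot e_s)$, where $F_u,F_s$ are characteristic functions of bounded real variables. They are entire of exponential type, so each has $O(R)$ zeros in $[-R,R]$.

The eigendirections are irrational, so $q\mapsto q\cdot e_u$ and $q\mapsto q\cdot e_s$ are injective on $\mathbb Z^2$. Thus $a$ vanishes at only $O(R)$ lattice points of the disc of radius $R$. Fix $q\ne0$ with $a(q)\ne0$.

For $k>l$, the functions $e(q\cdot A^kw)$ and $e(q\cdot A^lw)$ have scalar product $O(\beta^{-k})$ on a bounded interval of $E^u$. Lemma 3.4 therefore applies with zero offsets. For large $L$ it gives $H(c_L)\le2\log\rho_L(0)<L\log\beta$.

(ii) The negative part follows from Theorem 3.2, (i) and Lemma 2.2(ii). For the positive part, note that $\Pi_N$ is doubly stochastic. Every $\omega\in G(x)$ satisfies $\omega_k=A^k\omega_0$, so $\mathcal N$ consists of a single law $\nu$.

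Let $m_j$ be the law of $c_j$. The sequence $-\log m_j(c_j)$ is subadditive. By Kingman's theorem, it equals $\kappa j+o(j)$ almost surely. By (8),

$$\nu([W-\beta^{-j},W+\beta^{-j}])\le m_j(\{c:|c-c_j|\le C\}).$$

The ratio of the right side to $m_j(c_j)$ has bounded expectation. By the Borel–Cantelli lemma, it is eventually less than $j^2$. So $\mathcal N$ has dimension at least $\kappa/\lambda$, and Proposition 4.2 applies.

(iii) By the Cayley–Hamilton theorem, $A^T+A^{-T}=N\,\mathrm{Id}$. Under $P$, the variable $X_{k+T}+X_{k-T}=NX_k$ is uniform, so $E\,e(q\cdot(X_{k+T}+X_{k-T}))=0$. For the chain, the term $Ni_k$ vanishes modulo $N$, and

$$Y_{k+T}+Y_{k-T}=\frac1N\Big(\sum_{j=1}^TA^{T-j}\eta_{k+j}-\sum_{j=0}^{T-1}A^{j-T}\eta_{k-j}\Big)\bmod\mathbb Z^2 .$$

The coefficients are $O(\beta^{-j})$. As $T\to\infty$, they converge to $A^{-j}\pi^u$ and $-A^j\pi^s$. So $e(q\cdot(Y_{k+T}+Y_{k-T}))$ has $Q$-mean $a(q)+o(1)$. Its sum over $k$ has bounded differences in the $\eta_j$, uniformly in $T$.

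Choose $F$ with $\|\bar F-e(q\cdot x)\|_\infty\le|a(q)|/12$. For $T\ge\ell$ and $n\ge6T$, consider the average over $T\le k\le n-2T$ of

$$F(z_{k+T+1:k+T+\ell})\,F(z_{k-T+1:k-T+\ell}).$$

Its mean under $P$ has modulus at most $|a(q)|/4$. Suppose $\delta=\delta_N(n)\le1$, and apply (4) first to the noise and then to the $\eta_j$. The mean under $\bar Q$ is then within $|a(q)|/4+o(1)+C\sqrt\delta$ of $a(q)$.

The two means are equal, so $\delta\ge c>0$ for large $T$. Proposition 2.4(i) concludes. □

### 5.2 Application to the cat map

Take Ulam's scheme and

$$A=\begin{pmatrix}2&1\\1&1\end{pmatrix}=M^2,\qquad M=\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$

The vector $\lfloor AU\rfloor$ is uniform on $\{(0,0),(1,0),(1,1),(2,1)\}$. With $u=(1,0)$, it equals $bu+b'Mu$ for two independent fair bits $b,b'$. So $c_L$ has the law of $\sum_{j<2L}b_jM^ju$. Its entropy is that of $\sum_{j<2L}b_j\varphi^j$, where $\varphi$ is the golden ratio.

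Thus $\kappa/\lambda$ is the normalized Garsia entropy of $\varphi$, which Alexander–Zagier [1] computed. By Theorem 5.1, Ulam's filter for the cat map is consistent for almost all $N$ if and only if

$$I(\sigma)\le0.99571\ldots\times\log\frac{3+\sqrt5}2 .$$
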